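# Rate–loss laws for private-capacity superactivation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two quantum channels with zero private capacity can communicate privately when used together. In the example of Zhu and Wang, one factor is a qubit erasure channel with transmission probability $q$, and the achieved rate is of order $q^2$. We prove that no finite-dimensional partner channel and no code can improve this exponent. For every dimension $d\ge2$ and every $0<q\le1/2$, the largest private-capacity gain from an erasure channel is $\Theta(q\log(1+dq))$, with absolute constants. Partners of exactly zero private capacity, chosen for the given $d$ and $q$, attain this order. For fixed $d$ and $q\to0$, we determine the coefficient of $q^2$ within a factor of $3.04$. Amplitude damping obeys a different law: at transmissivity $\eta\le1/2$, the best superactivated rate over all finite-dimensional partners is $\Theta(\eta)$. The erasure converse follows from a new inequality between the conditional mutual information of a classical message and its locally measured version.

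## 1. Introduction

A channel has zero private capacity if it cannot carry secret classical messages at any positive rate. Zhu and Wang [1] showed that a product of two such channels can have positive private capacity. Their example pairs a four-level channel with a qubit erasure channel. We call the lossy factor the *helper* and the other factor its *partner*.

At erasure probability $p=1-q$, their rate is a small multiple of $q^2$. The square comes from the encoding: a signal of strength $t$ gives the receiver information of order $qt$ and leaks information of order $t^2$. Later examples raised the half-erasure rate from $1.9\times10^{-4}$ to $3.4\times10^{-3}$ bits [2] and gave further lower bounds proportional to $q^2/p$ [3, 4].

The known converses leave room for a rate linear in $q$. Winter and Yang [5] bound the gain from a helper by its entanglement of formation, which is $q\log d$ for a $d$-dimensional erasure channel. Gains of order $\log d$ do occur at half erasure, with partners of small but nonzero capacity [6, 7]. The discord bound of [4] is also linear in $q$, and it covers one use of a restricted class of partners. With two-way public discussion, the key capacity of the erasure channel is exactly $q\log d$ [8].

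Here we show that the square is forced by the helper. Theorem 1 bounds the gain for every partner, at every blocklength, and matches the bound up to an absolute constant in all dimensions. In particular, the regularized private capacity of the pair in [1] is $\Theta(q^2)$. Only the constant can be improved, and our partners raise the qubit half-erasure rate above $0.1037$ bits. Theorem 2 shows that a different helper does change the exponent. For amplitude damping the optimal rate is linear in the transmissivity, the same order as with two-way public discussion [8]. In both theorems the partners that attain the lower bounds depend on the loss parameter and have large dimension.

The erasure converse combines the observable-shadow method of [9], the classical-shadow estimator of [10], and Frenkel's integral formula for relative entropy [11, 12]. The lower bounds combine the transpose simulation of [1] with shields from the theory of private states [13, 14].

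## 2. The channels and main results

All systems are finite dimensional, and all ensembles are finite. Information is measured in bits unless stated otherwise, and $h_2$ is binary entropy. An ensemble $\{\pi_u,\rho_u\}$ has classical label $U$, so $I(U:B)$ is its Holevo information on $B$. For a channel $\mathcal N$ with output $B$ and full environment $E$, the private capacity is [15, 16]

$$
P(\mathcal N)=\sup_{n\ge1}\frac1n\sup_{\{\pi_u,\rho_u\}}\bigl[I(U:B^n)-I(U:E^n)\bigr].\tag{2.1}
$$

For a helper $\mathcal A$, define

$$
P_0(\mathcal A)=\sup_{\mathcal N:\,P(\mathcal N)=0}P(\mathcal N\otimes\mathcal A),\qquad
P_{\rm pot}(\mathcal A)=\sup_{\mathcal N}\bigl[P(\mathcal N\otimes\mathcal A)-P(\mathcal N)\bigr].\tag{2.2}
$$

The first quantity is the best superactivated rate. The second is the potential private capacity of [5]. Clearly $P_0\le P_{\rm pot}$.

Our helpers are the erasure channel on $\mathbb C^d$ and the qubit amplitude damping channel:

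$$
\mathcal E_{d,p}(\rho)=(1-p)\rho\oplus p\operatorname{Tr}(\rho)\,|{\perp}\rangle\langle{\perp}|,\qquad
\mathcal A_\eta(\rho)=\begin{pmatrix}\rho_{00}+(1-\eta)\rho_{11}&\sqrt\eta\,\rho_{01}\\ \sqrt\eta\,\rho_{10}&\eta\rho_{11}\end{pmatrix}.\tag{2.3}
$$

Their complements are $\mathcal E_{d,1-p}$ and $\mathcal A_{1-\eta}$. For $p\ge1/2$ and $\eta\le1/2$, both are antidegradable and have zero private capacity.

> **Theorem 1 (Erasure law).** Let $d\ge2$, $1/2\le p<1$, and $q=1-p$. Then
> $$
> \frac1{24}\,q\log(1+dq)\le P_0(\mathcal E_{d,p})\le P_{\rm pot}(\mathcal E_{d,p})\le q\log(1+5dq).\tag{2.4}
> $$
> For each fixed $d$,
> $$
> \frac{\ln2}{2}(d-1)\le\liminf_{q\to0}\frac{P_0(\mathcal E_{d,p})}{q^2}\le\limsup_{q\to0}\frac{P_{\rm pot}(\mathcal E_{d,p})}{q^2}\le1.052\,(d-1).\tag{2.5}
> $$
> At half erasure, $P_0(\mathcal E_{2,1/2})\ge\frac14\log\frac43>0.1037$.

The gain is therefore of order $dq^2$ when $dq\le2$, and of order $q\log(dq)$ when $dq\ge2$. For a qubit, the coefficient of $q^2$ lies between $0.346$ and $1.052$. The coefficient obtained in [1] is $4.3\times10^{-4}$.

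> **Theorem 2 (Damping law).** For $0<\eta\le1/2$,
> $$
> \frac{\eta}{10(1+\eta)}\le P_0(\mathcal A_\eta)\le P_{\rm pot}(\mathcal A_\eta)\le2\eta\left(1+\frac{h_2(\eta)}{1-\eta}\right).\tag{2.6}
> $$
> In particular, both quantities lie between $\eta/15$ and $6\eta$.

For this helper the bound of [5] has order $\eta\log(1/\eta)$. Equation (2.6) removes the logarithm.

## 3. Proof of Theorem 1

We first reduce the converse to the information lost by measuring one helper input. We bound that loss in Sections 3.2 and 3.3, and then give ensembles that attain its order.

### 3.1 Reduction to a measured helper

The following lemma is a quantitative form of the reason that measured helpers cannot activate. Related arguments appear in [4, 5].

**Lemma 3.** Let $\mathcal A:A\to B'$ have environment $E'$, and let $X$ be the outcome of a fixed finite POVM on $E'$. Suppose that

$$
I(U:B'|R)-I(U:X|R)\le\Delta
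$$

for every system $R$ and every input ensemble on $AR$. Then $P_{\rm pot}(\mathcal A)\le\Delta$.

*Proof.* Take any partner $\mathcal N$ and any ensemble for $(\mathcal N\otimes\mathcal A)^{\otimes n}$. Replace $B_i'$ by $X_i$ one position at a time, using the hypothesis with $R=B^nX_1\cdots X_{i-1}B'_{i+1}\cdots B'_n$. This gives

$$
I(U:B^nB'^n)\le I(U:B^nX^n)+n\Delta .
$$

Data processing gives $I(U:E^nE'^n)\ge I(U:E^nX^n)$. The private information of the ensemble is thus at most

$$
I(U:B^n|X^n)-I(U:E^n|X^n)+n\Delta .
$$

The measurement acts only on the helpers. Conditioning on each value of $X^n$ therefore leaves an input ensemble for $\mathcal N^{\otimes n}$. By (2.1), the last display is at most $nP(\mathcal N)+n\Delta$. ∎

### 3.2 A measurement that dominates depolarization

In this subsection and the next, all entropies are in nats. Let $\dim A=d$. By Carathéodory's theorem there are finitely many pure states $\psi_x$ and probabilities $\mu_x>0$ such that $\sum_x\mu_x\psi_x^{\otimes3}$ equals the Haar average of $\psi^{\otimes3}$. Let $X$ be the outcome of the POVM

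$$
M_x=d\mu_x\psi_x .\tag{3.1}
$$

For a state $\rho$ on $AR$, write $\widehat\rho=(I_A/d)\otimes\rho_R$. For $a\ge0$, let $A_a$ denote $A$ after the depolarizing map $\rho\mapsto(\rho+a\widehat\rho)/(1+a)$. Set

$$
b=\frac{2d(d+1)}{d+2}<2d .
$$

**Lemma 4.** Every ensemble on $AR$ satisfies $(1+b)\,I(U:A_b|R)\le I(U:X|R)$.

*Proof.* By continuity, assume that all states have full rank. For full-rank positive operators $\rho,\tau$ of equal trace, relative entropy has the representation [17]

$$
D(\rho\|\tau)=\int_0^1(1-t)\sup_W\Bigl\{2\operatorname{Re}\operatorname{Tr}W^\dagger(\rho-\tau)-t\operatorname{Tr}\rho W^\dagger W-(1-t)\operatorname{Tr}\tau WW^\dagger\Bigr\}\,dt,\tag{3.2}
$$

where $W$ ranges over all operators. Appendix B includes a derivation.

Given $W$ on $AR$, define

$$
W_R=\tfrac1d\operatorname{Tr}_AW,\qquad V=W-I\otimes W_R,\qquad W_x=W_R+(d+1)\langle\psi_x|V|\psi_x\rangle .
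$$

This is the classical-shadow estimator [10], with values in the operators on $R$. Appendix B proves that $\sum_xM_x\otimes W_x=W$ and

$$
\sum_xM_x\otimes W_x^\dagger W_x+b\,I\otimes W_R^\dagger W_R\preceq W^\dagger W+\frac bd\,I\otimes\operatorname{Tr}_A(W^\dagger W).\tag{3.3}
$$

Applying this to $W^\dagger$ gives the same inequality with every product reversed.

Use $W$ as a test operator in (3.2) for the pair $(\rho+b\widehat\rho,\ \tau+b\widehat\tau)$. Use $\bigoplus_xW_x$ for $(\rho_{XR},\tau_{XR})$, and $W_R$ for $(b\rho_R,b\tau_R)$. The linear term of the first test equals the sum of the other two linear terms. By (3.3), its quadratic penalties are at least the sum of theirs. Taking suprema and integrating yields

$$
D(\rho+b\widehat\rho\,\|\,\tau+b\widehat\tau)\le D(\rho_{XR}\|\tau_{XR})+b\,D(\rho_R\|\tau_R).
$$

Put $\rho=\rho_u$, let $\tau$ be the ensemble average, and average over $u$. The result is

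$$
(1+b)I(U:A_bR)\le I(U:XR)+bI(U:R).
$$

Subtracting $(1+b)I(U:R)$ proves the lemma. ∎

### 3.3 Bounding the measurement loss by a scalar function

The encoding of [1] exploits the infinite slope of entropy at a zero eigenvalue. Depolarization removes that singularity. The next result bounds how much information the singularity can account for. Define

$$
\gamma=\max_{0<y\le1}2y(y-1-\ln y).
$$

The derivative $2(2y-2-\ln y)$ is strictly convex. It vanishes at $1$ and at a point $y_*\in(0.203,0.2033)$. Hence $\gamma=2y_*(1-y_*)<0.324$.

**Proposition 5 (Measurement loss).** For every ensemble on $AR$ and every $c>0$, the POVM (3.1) satisfies

$$
I(U:A|R)-\Bigl(2+\frac bc\Bigr)I(U:X|R)\le\min\Bigl\{\gamma c,\ \ln\Bigl(1+\frac{2c}e\Bigr)\Bigr\}.\tag{3.4}
$$

If $2c<d^2$, the left side is also at most $\gamma c\,(d^2-1)/(d^2-2c)$.

*Proof.* We use Frenkel's formula [11] in the form given by Jenčová [12]: states with $\rho\preceq\lambda\sigma$ satisfy

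$$
D(\rho\|\sigma)=\int_0^\lambda\operatorname{Tr}(s\sigma-\rho)_+\,\frac{ds}s+\ln\lambda+1-\lambda .\tag{3.5}
$$

Here $(\cdot)_+$ denotes the positive part. The functionals below are instances of the $f$-divergences of [18]. See also [19] for the transfer of scalar inequalities to relative entropy.

*A scalar distribution for each state.* Every state on $AR$ obeys $\rho\preceq d^2\widehat\rho$. The function $k_\rho(s)=\operatorname{Tr}(s\widehat\rho-\rho)_+$ is convex in $s$, vanishes for $s\le0$, and equals $s-1$ for $s\ge d^2$. Its distributional second derivative is therefore a probability measure $\nu_\rho$ on $[0,d^2]$, with

$$
k_\rho(s)=\int(s-z)_+\,d\nu_\rho(z),\qquad\int z\,d\nu_\rho(z)=1 .
$$

Substitution in (3.5) gives

$$
\ln d-S(A|R)_\rho=D(\rho\|\widehat\rho)=\int z\ln z\,d\nu_\rho(z).\tag{3.6}
$$

Let $\bar\rho$ be the ensemble average. For a continuous function $\phi$, put

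$$
J(\phi)=\sum_u\pi_u\int\phi\,d\nu_{\rho_u}-\int\phi\,d\nu_{\bar\rho}.
$$

This functional vanishes on affine functions. Since $\widehat\rho$ is linear in $\rho$, each $k_\rho(s)$ is also convex in $\rho$. Thus $J$ is nonnegative on the functions $z\mapsto(s-z)_+$. Piecewise linear approximation shows that

$$
J(\phi)\le0\quad\text{for every continuous concave }\phi.\tag{3.7}
$$

Depolarization with parameter $a$ fixes $\widehat\rho$ and changes $k_\rho(s)$ to $k_\rho((1+a)s-a)/(1+a)$. It therefore pushes $\nu_\rho$ forward under $z\mapsto(z+a)/(1+a)$. By (3.6),

$$
J(\phi_a)=(1+a)\,I(U:A_a|R),\qquad\phi_a(z)=(z+a)\ln(z+a).
$$

Lemma 4 now bounds the left side of (3.4) by $J(f)$, where $f=\phi_0-(2+b/c)\phi_b$.

*A correction near zero.* Define $g(0)=0$, $g(z)=0$ for $z\ge2c$, and

$$
g(z)=z\,(y-1-\ln y),\qquad y=\frac z{2c},\qquad0<z\le2c .
$$

The function $g$ is continuous, is continuously differentiable on $(0,\infty)$, and satisfies $0\le g\le\gamma c$. Moreover,

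$$
(f+g)''(z)=\begin{cases}\dfrac1c-\dfrac{2c+b}{c(z+b)},&0<z<2c,\\[3mm]\dfrac1z-\dfrac{2c+b}{c(z+b)},&z>2c.\end{cases}
$$

Both expressions are nonpositive, so $f+g$ is concave. By (3.7) and $g\ge0$,

$$
J(f)\le-J(g)\le\int g\,d\nu_{\bar\rho}\le\gamma c\,\nu_{\bar\rho}([0,2c]).\tag{3.8}
$$

This gives the bound $\gamma c$. If $2c<d^2$, Markov's inequality for $d^2-z$ gives $\nu_{\bar\rho}([0,2c])\le(d^2-1)/(d^2-2c)$, which proves the last assertion.

Finally, convexity gives $e^{y-1}\le y+1/e$ on $[0,1]$. Hence $g(z)\le z\ln(1+2c/(ez))$ for all $z>0$. The right side is concave and $\nu_{\bar\rho}$ has mean one. Jensen's inequality bounds the integral in (3.8) by $\ln(1+2c/e)$. ∎

### 3.4 From the measurement loss to the converse

Let Eve apply (3.1) whenever she receives the helper input, and record an erasure otherwise. The erasure flag is independent of the input. The difference in Lemma 3 is therefore

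$$
q\,I(U:A|R)-p\,I(U:X|R).
$$

For $q<1/3$, choose $c=bq/(1-3q)$, so that $2+b/c=p/q$. Proposition 5 gives, in bits,

$$
P_{\rm pot}(\mathcal E_{d,p})\le q\log\Bigl(1+\frac{2bq}{e(1-3q)}\Bigr).
$$

For $q\le1/5$, this is at most $q\log(1+10dq/e)\le q\log(1+5dq)$.

For $q\ge1/5$, let Eve instead measure in the standard basis. She keeps the outcome with conditional probability $q/p$, hence with overall probability $q$. A basis measurement satisfies $0\le S(X|R)-S(A|R)\le\log d$ on every state. Lemma 3 then holds with $\Delta=q\log d\le q\log(1+5dq)$, recovering the bound of [5]. This proves the upper bound in (2.4).

For fixed $d$ and $q\to0$, use the last bound in Proposition 5 with the same $c$. It gives

$$
\limsup_{q\to0}\frac{P_{\rm pot}(\mathcal E_{d,p})}{q^2}\le\frac{\gamma b(d^2-1)}{d^2\ln2}=\frac{2\gamma}{\ln2}\,\frac{(d+1)^2}{d(d+2)}\,(d-1)\le\frac{9\gamma}{4\ln2}(d-1).
$$

The last coefficient is below $1.052$, as required in (2.5).

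### 3.5 Two ensembles that attain the order

Partial transposition can change the information carried by separable states, as it does for parallel and antiparallel spins [20]. The next proposition turns this difference into a private rate. Appendix A gives the proof. Write $\mathsf T$ for transposition.

**Proposition 6 (A partner for every separable ensemble).** Let $\mathcal A$ be any channel with input $A$ and complement $\mathcal A^c$. Let $\{\pi_u,\rho_u\}$ be an ensemble of separable states on $AC$. With $\chi$ denoting Holevo information,

$$
P_0(\mathcal A)\ge\chi\bigl(\{\pi_u,(\mathcal A\otimes\mathrm{id}_C)\rho_u\}\bigr)-\chi\bigl(\{\pi_u,(\mathcal A^c\otimes\mathsf T_C)\rho_u\}\bigr).\tag{3.9}
$$

Suppose the marginal on $C$ does not depend on $u$. For an erasure helper, (3.9) then reads

$$
P_0(\mathcal E_{d,p})\ge q\chi-p\chi^\Gamma,\tag{3.10}
$$

where $\chi$ and $\chi^\Gamma$ are the Holevo informations of the ensemble and of its partial transpose.

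**A binary ensemble for small $dq$.** Take $C=\mathbb C^d$. Let $F$ be the swap and $\Pi=\sum_i|ii\rangle\langle ii|$. For $0<w\le1/2$, use the equiprobable letters

$$
\rho_\pm=\frac{1-w}d\,\Pi+\frac w{d(d-1)}\bigl[I-\Pi\pm(F-\Pi)\bigr].\tag{3.11}
$$

At $w=1/2$, the state $\rho_\pm$ is the uniform mixture of the product vectors

$$
\tfrac12(|i\rangle+\theta|j\rangle)\otimes(|i\rangle\pm\theta|j\rangle),\qquad i<j,\quad\theta^4=1 .
$$

Smaller $w$ is obtained by mixing with $\Pi/d$, so both letters are separable. Their marginals on $C$ are maximally mixed. They agree on the range of $\Pi$ and are orthogonal on its complement. Hence $\chi=w$.

Put $r=w/(1-w)$. The two partial transposes commute and agree outside the range of $\Pi$. On that range their eigenvalues are $\frac{1-w}d(1\pm r)$, once, and $\frac{1-w}d\bigl(1\mp\frac r{d-1}\bigr)$, with multiplicity $d-1$. Therefore

$$
\chi^\Gamma=\frac{1-w}d\Bigl[\varphi(r)+(d-1)\,\varphi\Bigl(\frac r{d-1}\Bigr)\Bigr],\qquad\varphi(r)=1-h_2\Bigl(\frac{1+r}2\Bigr).\tag{3.12}
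$$

For $d=2$, $q=1/2$, and $w=1/3$, Eq. (3.10) gives the rate $\frac14\log\frac43$.

For fixed $d$ and small $w$, we have $\chi^\Gamma=w^2/[2(d-1)\ln2]+O(w^3)$. Taking $w=(d-1)q\ln2$ gives the rate $\frac{\ln2}2(d-1)q^2+O(q^3)$. This completes (2.5).

For a uniform bound, use $\varphi(r)\le r^2$. This holds because $\varphi$ is a series in $r^2$ with nonnegative coefficients, $\varphi(0)=0$, and $\varphi(1)=1$. It gives $\chi^\Gamma\le wr/(d-1)$. Choose $r=\min\{1,dq/4\}$. Then $r/(d-1)\le q/2$ and $w\ge r/2$, so

$$
P_0(\mathcal E_{d,p})\ge\frac q4\min\Bigl\{1,\frac{dq}4\Bigr\}.
$$

Since $(\ln2)/16>1/24$ and $\log64=6$, this proves the lower bound in (2.4) for $dq\le63$.

**A position code for large $dq$.** Suppose $dq\ge63$, and set $m=\lceil dq/2\rceil$. Let $C=C_1\cdots C_m$, with each $C_u=\operatorname{Sym}^{m-1}(\mathbb C^d)$. Let $Q_u$ project $AC_u$ onto $\operatorname{Sym}^m(\mathbb C^d)$ and act as the identity on the other factors. Use the $m$ equiprobable letters $\rho_u=Q_u/\operatorname{Tr}Q_u$.

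On $AC_u$, the letter is the Haar average of $\psi\otimes\psi^{\otimes(m-1)}$. It is thus separable, with a maximally mixed marginal on $C$. The normalized partial trace of $Q_u$ over $C_u$ equals $kI$, where

$$
k=\frac{d+m-1}{dm}\le\frac2m .
$$

Hence $\operatorname{Tr}Q_uQ_v=k\operatorname{Tr}Q_v$ for $u\ne v$. Using $S(\bar\rho)\ge-\log\operatorname{Tr}\bar\rho^2$, we obtain

$$
\chi=S(\bar\rho)-\log\operatorname{Tr}Q_1\ge-\log\Bigl(\frac1m+k\Bigr)\ge\log\frac m3 .
$$

On $AC_u$ we have $Q_u=\frac1m(I+\sum_jF_j)$, where $F_j$ swaps $A$ with the $j$th particle in $C_u$. A partially transposed swap is positive semidefinite. Transposing $C$ in the occupation basis, we find that $\rho_u^\Gamma$ dominates $d/(d+m-1)$ times the maximally mixed state. This component is common to all letters, so convexity gives

$$
\chi^\Gamma\le\frac{m-1}{d+m-1}\log m\le\frac q2\log m .
$$

Equation (3.10) now yields

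$$
P_0(\mathcal E_{d,p})\ge\frac q2\log\frac m9\ge\frac q2\log\frac{dq}{18}\ge\frac q{24}\log(1+dq).
$$

The last step uses $(z/18)^{12}\ge1+z$ for $z\ge63$. This proves Theorem 1. ∎

## 4. Why damping escapes the quadratic law

Erasure scales populations and coherences by the same factor $q$. Damping scales the excited population by $\eta$ but its coherence only by $\sqrt\eta$. Bob can interfere this amplitude with an equally weak excitation delivered by the partner. A similar interference gives joint measurements their advantage in weak-light interferometry [21]. We now use it to prove Theorem 2.

### 4.1 An encoding with a linear rate

Take $A=C=\mathbb C^2$, and let $\omega_0$ be the average of $|v_\theta\rangle\langle v_\theta|$ over $\theta^4=1$, where

$$
v_\theta=(\sqrt7\,|0\rangle+\theta|1\rangle)\otimes(\sqrt{15}\,|0\rangle+\theta\sqrt{2\eta}\,|1\rangle).
$$

Explicitly,

$$
\omega_0=105\,|00\rangle\langle00|+2\eta\,|11\rangle\langle11|+|v\rangle\langle v|,\qquad v=\sqrt{14\eta}\,|01\rangle+\sqrt{15}\,|10\rangle .
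$$

Put $\omega_1=102\eta\,|01\rangle\langle01|$. Define a separable ensemble by $\pi_u\rho_u=\omega_u/(120+118\eta)$.

Both maps in (3.9) fix $\omega_1$. Their images of $\omega_0$ are block diagonal, and only the block containing $|01\rangle$ overlaps $\omega_1$. For Bob this block is $\eta M_B$, on the span of $|01\rangle$ and $|10\rangle$. For Eve, transposition moves the coherence to the span of $|00\rangle$ and $|11\rangle$, leaving a one-dimensional block $\eta M_E$. Here

$$
M_B=\begin{pmatrix}16-2\eta&\sqrt{210}\\ \sqrt{210}&15\end{pmatrix},\qquad M_E=(14+2\eta).
$$

Extend $S(M)=-\operatorname{Tr}M\log M$ to positive matrices. Let $\Sigma(M)$ be the change in $S(M)$ when $102$ is added to the first diagonal entry. The normalization terms and the multiples of $\log\eta$ cancel between the two Holevo informations. Proposition 6 gives

$$
P_0(\mathcal A_\eta)\ge\frac{\eta}{120+118\eta}\bigl[\Sigma(M_B)-\Sigma(M_E)\bigr].
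$$

By concavity of $S$, the function $\Sigma$ is nonincreasing in the first diagonal entry. The bracket is therefore at least its value at $\eta=0$. There $M_B$ has eigenvalues $30,1$ before the addition and $120,13$ after it. The bracket is at least

$$
30\log30-120\log120-13\log13+116\log116-14\log14=12.49\ldots>12 .
$$

This proves the lower bound in (2.6).

### 4.2 No partner improves the order

Assume $\eta<1/2$. Put $\kappa=\eta/(1-\eta)$ and $s=\kappa/(1-\kappa)$, and consider the channel

$$
\mathcal M(\rho)=\frac{\mathcal A_\kappa(\rho)+s\operatorname{Tr}(\rho)|1\rangle\langle1|}{1+s}.
$$

Its partially transposed Choi matrix has nonnegative diagonal entries and one nondiagonal block, proportional to

$$
\begin{pmatrix}s&\sqrt\kappa\\ \sqrt\kappa&1-\kappa\end{pmatrix}\succeq0 .
$$

A two-qubit state with positive partial transpose is separable [22]. Hence $\mathcal M$ consists of a finite measurement followed by a preparation.

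Let Eve apply $\mathcal M$ to her helper output. Call the measurement outcome $X$ and the prepared qubit $B''$. Since $\mathcal A_\kappa\mathcal A_{1-\eta}=\mathcal A_\eta$, an input $\rho$ on $AR$ produces the state $(\beta+s\zeta)/(1+s)$ on $B''R$, where

$$
\beta=(\mathcal A_\eta\otimes\mathrm{id})(\rho),\qquad\zeta=|1\rangle\langle1|\otimes\rho_R .
$$

By continuity, take $\rho$ of full rank, and define

$$
G_t(\rho)=\operatorname{Tr}(\beta+t\zeta)\log(\beta+t\zeta)-(1+t)\operatorname{Tr}\rho_R\log\rho_R .
$$

Then $\partial_tG_t=\log e-D(\zeta\|\beta+t\zeta)$. The inequality $\beta+t\zeta\succeq t\zeta$ bounds this relative entropy above by $-\log t$. The excited population of $\beta$ is at most $\eta$, so measuring the qubit bounds it below by $-\log(t+\eta)$.

Thus $G_s(\rho)-G_0(\rho)$ lies in an interval independent of $\rho$, of length

$$
\int_0^s\log\Bigl(1+\frac\eta t\Bigr)dt=(s+\eta)\,h_2\Bigl(\frac\eta{s+\eta}\Bigr)\le s+\eta .
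$$

The quantity $\sum_u\pi_uG_t(\rho_u)-G_t(\bar\rho)$ equals $I(U:B'|R)$ at $t=0$ and $(1+s)I(U:B''|R)$ at $t=s$. Consequently,

$$
I(U:B'|R)\le(1+s)\,I(U:B''|R)+s+\eta\le(1+s)\,I(U:X|R)+s+\eta .
$$

Also $I(U:B'|R)\le2S(B')\le2h_2(\eta)$. Rearranging gives

$$
I(U:B'|R)-I(U:X|R)\le\frac{s+\eta}{1+s}+\frac{2s\,h_2(\eta)}{1+s}=2\eta+\frac{2\eta\,h_2(\eta)}{1-\eta}.
$$

Lemma 3 gives the upper bound in (2.6). At $\eta=1/2$, the trivial measurement gives $\Delta\le2$, which suffices. This proves Theorem 2. ∎

## 5. Discussion

Optimizing $c$ in the first bound of (3.4) gives, in nats,

$$
I(U:A|R)\le2\,I(U:X|R)+1.61\sqrt{d\,I(U:X|R)}\tag{5.1}
$$

for a classical label $U$ and a quantum system $R$ of any finite dimension. The mechanism of [1], linear gain against quadratic leakage, is extremal in this sense: measuring the helper can reduce a small amount of conditional information at most quadratically. Both the square root and the order in $d$ are necessary. For the states (3.11), $I(U:A|C)=w\ln2$. Once $A$ is measured, transposing $C$ preserves all entropies, so every measurement gives $I(U:X|C)\le w^2/[2(d-1)]+O(w^3)$ by (3.12).

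The two theorems also compare two uses of one optical link. A photon in two modes sees an erasure channel, while a superposition of vacuum and one photon sees amplitude damping. With two-way public discussion, both encodings give key at a rate linear in the transmissivity [8]. With the best zero-private-capacity partners, only the second does.

We have not determined the exact leading constant in either law. It also remains open whether one fixed finite-dimensional partner of zero private capacity can give a linear rate for all small $\eta$.

## Appendix A. A transpose simulator for every separable ensemble

We prove Proposition 6. Write

$$
\rho_u=\sum_{x=1}^Kt(x|u)\,\alpha_x\otimes\phi_x,
$$

where $t(\cdot|u)$ is a probability distribution and $\alpha_x,\phi_x$ are pure states. We construct a partner of exactly zero private capacity with $K$ distinguished inputs. On input $x$, it approximately gives Bob $\phi_x$ and Eve the complex conjugate $\bar\phi_x$, together with systems independent of $x$.

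### A.1 The shield

Let $\ell$ be a power of two, and let $(h_{ij})$ be the symmetric $\ell\times\ell$ Sylvester–Hadamard matrix, with entries $\pm1$. For each $x$, take $S_x=\mathbb C^\ell$ and $S_x'=\mathbb C^\ell\otimes\mathbb C^2$. Adapting [14], define on $S_xS_x'$

$$
H_x=\sum_{i,j}h_{ij}|ij\rangle\langle ji|\otimes\operatorname{diag}(1,-1),\qquad\Pi_x=\sum_i|ii\rangle\langle ii|\otimes I_2 .
$$

The operator $H_x$ is a Hermitian unitary with $\operatorname{Tr}_{S_x'}H_x=0$. Its partial transpose on $S_x'$ is $\sum_{ij}h_{ij}|ii\rangle\langle jj|\otimes\operatorname{diag}(1,-1)$. This has norm $\sqrt\ell$ and support $\Pi_x$, which occupies a fraction $1/\ell$ of the space.

Put $S=S_1\cdots S_K$ and $S'=S_1'\cdots S_K'$. Let $\tau$ be maximally mixed on $SS'$, with purification $|\Theta\rangle_{SS'G}$. Define

$$
|\Omega_0\rangle=\frac1{\sqrt K}\sum_x|x\rangle_Y\,|\phi_x\rangle_C\,|\bar\phi_x\rangle_{C'}\,H_x|\Theta\rangle_{SS'G}.
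$$

The reference is $L=YS$. Bob holds $CS'$, and Eve holds $E_0=C'G$. The marginal on the reference and Bob is

$$
\omega=\frac1K\sum_{x,y}\langle\bar\phi_y|\bar\phi_x\rangle\,|x\rangle\langle y|\otimes|\phi_x\rangle\langle\phi_y|\otimes H_xH_y\tau .
$$

Suppose Eve discards $G$, relabels $C'$ as $C$, and appends a maximally mixed copy of $S'$. Since $\operatorname{Tr}_{S'}H_xH_y=0$ for $x\ne y$, her joint state with $L$ becomes

$$
\delta=\frac1K\sum_x|x\rangle\langle x|\otimes\bar\phi_x\otimes\tau .
$$

In particular, $\delta_L=\omega_L$.

Let $\Gamma$ transpose all of Bob's systems. Then $\delta$ is the sum of the $x=y$ terms of $\omega^\Gamma$. For $x<y$, the terms $(x,y)$ and $(y,x)$ of $\omega^\Gamma$ sum to a Hermitian operator of norm at most $\ell\|\tau\|_\infty/K$. Its support lies in that of $(|x\rangle\langle x|+|y\rangle\langle y|)\otimes I_C\otimes\Pi_x\Pi_y$. Therefore

$$
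N=\frac\ell K\sum_{x\ne y}|x\rangle\langle x|\otimes I_C\otimes\Pi_x\Pi_y\tau
\qquad\text{satisfies}\qquad
\xi:=\omega^\Gamma-\delta+N\succeq0 .\tag{A.1}
$$

Moreover, $N\succeq0$, $N^\Gamma=N$, $\xi_L=N_L$, and

$$
\varepsilon:=\operatorname{Tr}N=\frac{(K-1)\dim C}{\ell}.
$$

### A.2 The channel and its simulator

Give Bob the space $B=CS'\oplus\mathbb C|{\perp}\rangle$. Let $\Omega_1$ purify $N$, and let $\Omega_2$ purify $N_L\otimes|{\perp}\rangle\langle{\perp}|$. Place their purifying systems in the sectors $E_1$ and $E_2$ of $E=E_0\oplus E_1\oplus E_2$. The unnormalized vector $\Omega=\Omega_0+\Omega_1+\Omega_2$ has marginal

$$
\Omega_{LB}=\omega+N+N_L\otimes|{\perp}\rangle\langle{\perp}| .
$$

Define a channel $\mathcal D:E\to B$ that measures the sector and then acts as follows.

- On $E_0$, it performs the operation that produces $\delta$.
- On $E_1$, it outputs $|{\perp}\rangle$.
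- On $E_2$, it converts the purification of $N_L$ into the extension $\xi$. Such a channel exists because $\xi\succeq0$, $\xi_L=N_L$, and purifications are related by isometries.

By (A.1),

$$
(\mathrm{id}_L\otimes\mathcal D)(\Omega_{LE})=\delta+N_L\otimes|{\perp}\rangle\langle{\perp}|+\xi=\Omega_{LB}^\Gamma .\tag{A.2}
$$

Take the support of $\Omega_{BE}$ as the partner's input space. Its inclusion into $B\otimes E$ is the Stinespring isometry, so $\mathcal N=\operatorname{Tr}_E$ and $\mathcal N^c=\operatorname{Tr}_B$ on this space. By the Schmidt decomposition, every input operator has the form $\operatorname{Tr}_L[(O_L\otimes I)|\Omega\rangle\langle\Omega|]$. Equation (A.2) therefore gives

$$
\mathcal D\mathcal N^c=\mathsf T\mathcal N .
$$

This is the certificate used in [1], following [23]. Applied to $n$ uses, $\mathcal D^{\otimes n}$ gives Eve the full transpose of Bob's output, which has the same entropy. Data processing gives $I(U:E^n)\ge I(U:B^n)$ for every ensemble. Hence $P(\mathcal N)=0$ for every $\ell$.

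### A.3 The rate

Let $\sigma_x$ be the normalized marginal of $\langle x|_Y\Omega$ on $BE$. It is a valid input of $\mathcal N$. The vectors $\langle x|_Y\Omega_i$, for $i=0,1,2$, are orthogonal and have squared norms $1/K$, $\varepsilon/K$, and $\varepsilon/K$. After normalization, $\langle x|_Y\Omega$ is thus within trace distance $\sqrt{2\varepsilon}$ of $\langle x|_Y\Omega_0$. Up to this distance,

$$
\mathcal N(\sigma_x)\approx\phi_x\otimes\tau_{S'},\qquad\mathcal N^c(\sigma_x)\approx\bar\phi_x\otimes\Theta_G ,
$$

where the marginals $\tau_{S'}$ and $\Theta_G$ do not depend on $x$.

For letter $u$, Alice sends $\sum_xt(x|u)\,\sigma_x\otimes\alpha_x$ through $\mathcal N\otimes\mathcal A$. The two output ensembles are within trace distance $\sqrt{2\varepsilon}$ of those in (3.9), tensored with fixed states.

The Alicki–Fannes inequality [24] states that a change of $\theta\le1$ in trace norm changes $S(U|\cdot)$ by at most $4\theta\log|U|+2h_2(\theta)$. This bound does not depend on the dimension of the conditioning system. Letting $\ell\to\infty$ and using (2.1) with $n=1$ proves (3.9). ∎

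## Appendix B. The variational formula and the second moment

**Equation (3.2).** Write $\tau=\sum_i\tau_i|e_i\rangle\langle e_i|$ and $\rho=\sum_jr_j|f_j\rangle\langle f_j|$. The objective separates over the entries $\langle e_i|W|f_j\rangle$, and its maximum is

$$
\sum_{i,j}|\langle e_i|f_j\rangle|^2\,\frac{(r_j-\tau_i)^2}{tr_j+(1-t)\tau_i}.
$$

By Taylor's formula, the integral of the fraction against $(1-t)\,dt$ is $r_j\ln(r_j/\tau_i)-r_j+\tau_i$. Summing gives $D(\rho\|\tau)$ when the traces are equal.

**Equation (3.3).** For traceless operators $O,O'$ on $A$, the second and third Haar moments give

$$
\sum_xM_x\operatorname{Tr}(\psi_xO)=\frac O{d+1},\qquad
\sum_xM_x\operatorname{Tr}(\psi_xO)\operatorname{Tr}(\psi_xO')=\frac{\operatorname{Tr}(OO')I+OO'+O'O}{(d+1)(d+2)} .
$$

Expand $V=\sum_iO_i\otimes V_i$ with each $O_i$ Hermitian and traceless. The first identity gives $\sum_xM_x\otimes W_x=W$. Both together give

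$$
\sum_xM_x\otimes W_x^\dagger W_x=W^\dagger W-V^\dagger V+\frac{d+1}{d+2}\bigl[I\otimes\operatorname{Tr}_A(V^\dagger V)+V^\dagger V+\Lambda\bigr],
$$

where $\Lambda=\sum_{i,j}O_jO_i\otimes V_i^\dagger V_j$.

We have $\Lambda^{\mathsf T_A}=(V^{\mathsf T_A})^\dagger V^{\mathsf T_A}\succeq0$ and $\operatorname{Tr}_A\Lambda=\operatorname{Tr}_A(V^\dagger V)$. The map $O\mapsto\operatorname{Tr}(O)I-O^{\mathsf T}$ is completely positive, with Kraus operators $|i\rangle\langle j|-|j\rangle\langle i|$ for $i<j$. Applying it to the $A$ factor of $\Lambda^{\mathsf T_A}$ shows that $\Lambda\preceq I\otimes\operatorname{Tr}_A(V^\dagger V)$. Dropping the remaining negative multiple of $V^\dagger V$, we obtain

$$
\sum_xM_x\otimes W_x^\dagger W_x\preceq W^\dagger W+\frac bd\,I\otimes\operatorname{Tr}_A(V^\dagger V).
$$

Finally, $\operatorname{Tr}_A(V^\dagger V)=\operatorname{Tr}_A(W^\dagger W)-d\,W_R^\dagger W_R$, which gives (3.3).
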